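# GB-PANDAS: A one-slot drift proof of throughput optimality for finite-mean service times

Claude

*Autonomous unpublished manuscript*

## Abstract

The GB-PANDAS algorithm for affinity scheduling routes each task to the server with the least weighted workload. The main theorem of Yekkehkhany, Hojjati, and Hajiesmaili states that it is throughput optimal for any number of data locality levels and general service time distributions. We give a short proof in their discrete time model. Service times are independent, non-preemptive, and integer valued, with finite means. Arrivals are i.i.d. over time, have finite means, and are absent from a slot with positive probability. The proof applies Foster's criterion, over one time slot, to a single Euclidean norm built from workloads and residual service times. It needs no multi-slot estimates, renewal theory, or fluid limits. It also covers heavy-tailed service times, for which an estimate in the original argument can fail.

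**Keywords:** affinity scheduling, data locality, throughput optimality, Foster's criterion, residual service time.

## 1 Introduction

In affinity scheduling, tasks of several types are assigned to servers whose speed depends on the task type. Always using a task's fastest server can overload that server, while using slow servers too often wastes capacity. An algorithm is throughput optimal if it keeps the system stable for every arrival rate vector strictly inside the capacity region.

Xie et al. [13] proved that weighted-workload routing is throughput optimal for three locality levels and geometric service times. Yekkehkhany, Hojjati, and Hajiesmaili [15] introduced GB-PANDAS for $N$ levels and general service times, and its throughput optimality is their Theorem 4.1. Their argument follows a Lyapunov function over a long window of slots and uses five lemmas, one of which is a renewal limit theorem. Dai and Harrison [4] treat the same routing rule in continuous time by the fluid model method. That method requires deriving fluid equations and invoking a general theorem that transfers fluid stability to the stochastic system.

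In this work, we prove the theorem of [15] by computing the drift over one slot. The only stability result we use is the classical criterion of Foster. We assume no moment beyond the mean, and we do not need the bound on arrivals assumed in [15].

### 1.1 General Service Times in the MapReduce Framework

A map task runs fastest on a server that stores its data, and more slowly as the data gets farther away. The scheduler knows the mean service time at each distance, but not the actual service time of a task. The workload it computes can therefore stay unchanged for many slots while a server works on one long task. This is the reason for the long window in [15].

We avoid the window in three steps.

1. In the analysis, the task in progress is counted at its true residual time instead of its mean. This corrected workload is drained at expected rate one in every busy slot.
2. The scheduler does not see the correction, but the resulting error is at most a constant times the residual. A positive residual decreases by one in each slot, so a multiple of its square absorbs the error.
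3. Taking the square root of the resulting quadratic function removes the need for second moments.

Section 2 gives the model and an outer bound of the capacity region. Section 3 describes the algorithm and its queue dynamics, and Section 4 proves the theorem. Section 5 discusses earlier work and credits the ideas we borrow, and Section 6 concludes. The appendix proves the three short lemmas of Section 4.

## 2 System Model

Time is divided into slots $t=0,1,2,\dots$, and the set of servers is $\mathcal M=\{1,\dots,M\}$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_1$ for the $L^1$ norm.

**Task Type:** The set of types $\mathcal L$ is finite. Each type $\ell$ has a locality level $n(\ell,m)\in\{1,\dots,N\}$ at each server $m$. If this level is $n$, the task is *$n$-local* to $m$. In [15], a type is the triple of servers storing the task's data, but this structure is not needed.

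**Service Process:** Service is non-preemptive. An $n$-local task takes a positive integer number of slots, with distribution $F_n$ and finite mean $s_n$ (written $1/\alpha_n$ in [15]). Service times are drawn independently of each other and of the arrivals. Put
$$s_{\ell,m}=s_{n(\ell,m)},\qquad s=\max_n s_n,$$
so that $1\le s_n\le s$ for all $n$.

**Arrival Process:** In slot $t$, there are $A_\ell(t)$ arrivals of type $\ell$. The vectors $(A_\ell(t):\ell\in\mathcal L)$ are i.i.d. over $t$, have finite mean $\boldsymbol\lambda=(\lambda_\ell:\ell\in\mathcal L)$, and equal zero with positive probability.

### 2.1 An Outer Bound of the Capacity Region

A *decomposition* of $\boldsymbol\lambda$ is a family $\lambda_{\ell,m}\ge0$ with $\sum_m\lambda_{\ell,m}=\lambda_\ell$ for every $\ell$. As in [15], let
$$\Lambda=\Big\{\boldsymbol\lambda:\ \text{some decomposition has }\sum_\ell\lambda_{\ell,m}s_{\ell,m}<1\text{ for all }m\Big\}.$$

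Call a rate vector *supportable* if, for some arrival process with that mean, some policy keeps the number of tasks in the system bounded in probability. Policies do not see a service time before starting the task. The capacity region is the set of supportable vectors. We say that $\boldsymbol\lambda$ is *strictly inside* it if $(1+\delta)\boldsymbol\lambda$ is supportable for some $\delta>0$.

The next lemma is standard. It shows that stability on $\Lambda$ gives throughput optimality, and it is not used in the stability argument.

**Lemma 2.1.** *Every vector strictly inside the capacity region belongs to $\Lambda$.*

**Proof:** It suffices to show that a supportable $\boldsymbol\lambda$ has a decomposition with all loads at most one, since we can then divide by $1+\delta$.

Give each pair $(\ell,m)$ an i.i.d. sequence of service times, used in order. The number of tasks present at time $T$, divided by $T$, tends to zero in probability, and hence almost surely along a subsequence. Fix a sample path on which this holds and on which the arrival and service sequences obey the strong law of large numbers.

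Let $C_{\ell,m}(T)\le T$ count the type $\ell$ tasks completed by server $m$ in the first $T$ slots. Along a further subsequence, each $C_{\ell,m}(T)/T$ has a limit $\lambda_{\ell,m}$. These limits decompose $\boldsymbol\lambda$, because the backlog is $o(T)$. The tasks completed by server $m$ take $\sum_\ell s_{\ell,m}C_{\ell,m}(T)+o(T)$ slots, and this is at most $T$. Hence $\sum_\ell\lambda_{\ell,m}s_{\ell,m}\le1$. ∎

## 3 The GB-PANDAS Algorithm

Each server has one queue per locality level. Let $Q_m^n(t)$ be the number of $n$-local tasks at server $m$ at the start of slot $t$, before that slot's arrivals. This count includes any task in service.

**Workload of Server $m$:** The algorithm measures the backlog of server $m$ by
$$W_m(t)=\sum_{n=1}^N s_nQ_m^n(t).$$

- **Weighted-Workload Routing:** A type $\ell$ task arriving in slot $t$ goes to a server $m$ that minimizes $s_{\ell,m}W_m(t)$, with ties broken at random. It joins queue $n(\ell,m)$ there.
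- **Prioritized Scheduling:** A free server starts a task from its nonempty queue of smallest index.

Each server with a task then performs one unit of service, and completed tasks leave at the end of the slot. Any fixed convention may be used for whether a task can start in the slot in which it arrives. In every case, server $m$ idles in slot $t$ only if $W_m(t)=0$.

### 3.1 Queue Dynamics

For every $t,m,n$, draw an independent $\sigma_m^n(t)$ with distribution $F_n$. If server $m$ starts an $n$-local task in slot $t$, that task's service time is $\sigma_m^n(t)$. The routing and scheduling decisions of slot $t$ do not depend on that slot's draws.

A task is *in progress* at time $t$ if it started before slot $t$ and has not finished. If server $m$ has such a task, define:

- $\eta_m(t)$, its locality level;
- $\Psi_m(t)$, the number of slots already spent on it;
- $R_m(t)\ge1$, the number of slots it still needs.

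Otherwise set $\Psi_m(t)=R_m(t)=0$, and let $\eta_m(t)$ be the index of the first nonempty queue, or $N$ if all are empty.

The system has two descriptions as a countable Markov chain:
$$Z(t)=(\mathbf Q(t),\boldsymbol\eta(t),\boldsymbol\Psi(t)),\qquad \widetilde Z(t)=(\mathbf Q(t),\boldsymbol\eta(t),\mathbf R(t)).$$
The first is the chain of [15]. As there, the system starts empty. Each chain is taken on the states reachable from its empty state.

*Irreducible and aperiodic:* From any state, a long enough run of slots without arrivals empties the system with positive probability. The empty state also leads to itself in one step with positive probability.

*Equivalence:* Each chain is in its empty state exactly when $\mathbf Q(t)=\mathbf 0$, so their return times to that state are the same random variable. Therefore $Z$ is positive recurrent if and only if $\widetilde Z$ is.

## 4 Throughput Optimality

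**Theorem 4.1.** *In the model of Section 2, with any number of locality levels and any finite-mean service time distributions on the positive integers, the chain $Z(t)$ under GB-PANDAS is positive recurrent for every $\boldsymbol\lambda\in\Lambda$. Hence GB-PANDAS is throughput optimal.*

**Proof:** We apply the following result to $\widetilde Z$.

**Foster's Criterion ([8]; see also [10]):** *An irreducible Markov chain on a countable state space is positive recurrent if there are a function $V\ge0$, a finite set $\mathcal P$, and constants $\theta>0$ and $C<\infty$ such that the expected one-step change of $V$ is at most $-\theta$ from every state outside $\mathcal P$, and at most $C$ from every state in $\mathcal P$.*

Since $\boldsymbol\lambda\in\Lambda$, we can fix a decomposition and $\epsilon\in(0,1)$ with
$$\sum_\ell\lambda_{\ell,m}s_{\ell,m}\le1-\epsilon\qquad\text{for all }m.\tag{1}$$

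Fix a slot $t$ and a state $\widetilde Z(t)=z$. We omit $t$ from the notation, write $\Delta$ for the change from $t$ to $t+1$, and write $\mathbb E_z$ for expectation given this state.

Define the *corrected workload* $X_m$ as $R_m$ plus the sum of the mean service times of the tasks at server $m$ that have not started. If $R_m=0$, then $X_m=W_m$. If $R_m\ge1$, then $X_m-W_m=R_m-s_{\eta_m}$, which is a difference of two numbers in $[0,sR_m]$. In both cases,
$$|X_m-W_m|\le sR_m.\tag{2}$$

Let $B_m$ be the sum of the mean service times of the tasks routed to server $m$ in this slot, and put $b_m=\mathbb E_zB_m$. The server does one of three things:

| Action of server $m$ | Possible only if | $\Delta X_m$ | $\Delta R_m$ |
|---|---|---|---|
| continues a task | $R_m\ge1$ | $B_m-1$ | $-1$ |
| starts an $n$-local task | $R_m=0$ | $B_m-1+\sigma_m^n-s_n$ | $\sigma_m^n-1$ |
| idles | $X_m=R_m=0$ | $B_m$ | $0$ |

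Set
$$c=1+Ms^2,\qquad \mathbf Y=(\mathbf X,c\mathbf R)\in\mathbb R_+^{2M},\qquad D=2c\Big(\sum_\ell A_\ell+\sum_{m,n}\sigma_m^n\Big).$$
The variable $D$ has finite mean, and its distribution does not depend on $z$ or $t$. The following lemmas are proved in the appendix.

**Lemma 4.2.** *Under GB-PANDAS routing and (1),*
$$\sum_mW_mb_m\le(1-\epsilon)\sum_mW_m.$$

**Lemma 4.3.** *Under GB-PANDAS and (1),*
$$\|\Delta\mathbf Y\|\le D\qquad\text{and}\qquad\mathbb E_z\langle\mathbf Y,\Delta\mathbf Y\rangle\le-\epsilon\|\mathbf Y\|_1.$$

**Lemma 4.4.** *For vectors $y\neq0$ and $d$ in a Euclidean space,*
$$\|y+d\|-\|y\|\le\frac{\langle y,d\rangle}{\|y\|}+\min\Big\{2\|d\|,\frac{\|d\|^2}{2\|y\|}\Big\}.$$

The Lyapunov function is
$$V=\|\mathbf Y\|=\Big(\sum_mX_m^2+c^2\sum_mR_m^2\Big)^{1/2}.$$
For every state with $V>0$,
$$\mathbb E_z\Delta V\overset{(a)}{\le}\frac{\mathbb E_z\langle\mathbf Y,\Delta\mathbf Y\rangle}{V}+\mathbb E_z\min\Big\{2\|\Delta\mathbf Y\|,\frac{\|\Delta\mathbf Y\|^2}{2V}\Big\}\overset{(b)}{\le}-\epsilon+g(V),$$
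where $g(v)=\mathbb E\min\{2D,\,D^2/(2v)\}$. Here $(a)$ is Lemma 4.4, and $(b)$ uses Lemma 4.3 and $\|\mathbf Y\|_1\ge V$.

The minimum defining $g(v)$ is at most the integrable variable $2D$, and it tends to zero as $v\to\infty$. By dominated convergence, there is $K>0$ with $g(v)\le\epsilon/2$ for all $v>K$.

Let $\mathcal P=\{z:V(z)\le K\}$. The drift is at most $-\epsilon/2$ outside $\mathcal P$. Inside $\mathcal P$ it is at most $\mathbb ED$, by the triangle inequality. By $s_n\ge1$, (2), and $s\le c$,
$$\|\mathbf Q\|_1\le\|\mathbf W\|_1\le\|\mathbf X\|_1+s\|\mathbf R\|_1\le\|\mathbf Y\|_1\le\sqrt{2M}\,V.$$
Thus the integer vectors $\mathbf Q$ and $\mathbf R$ are bounded on $\mathcal P$. Since $\boldsymbol\eta$ takes finitely many values, $\mathcal P$ is finite.

Foster's criterion shows that $\widetilde Z$ is positive recurrent. By Section 3.1, so is $Z$, which is aperiodic and therefore converges in distribution to its stationary law. Throughput optimality now follows from Lemma 2.1. ∎

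*Remark.* As in [15], the priority order plays no role. A free server may use any fixed, possibly randomized, rule based on the current queue lengths, provided it does not idle when $W_m>0$. No ordering of the means is used either. Giving each type–server pair its own level therefore covers service time distributions that depend arbitrarily on the pair.

## 5 Related Work

Earlier work relates to this paper in two ways: it studies the same routing rule, or it develops techniques for general service times.

**1. Weighted-workload routing.** The rule is the quadratic-cost case of Stolyar's MinDrift rule [11], as Xu [14] explains. Wang et al. [12] analyze JSQ-MaxWeight for two locality levels, and Xie et al. [13] analyze weighted-workload routing for three. The closest works are [15] and Dai and Harrison [4], who establish maximal stability under non-idling scheduling. Our Lemma 4.2 is the usual comparison with a static routing plan. It corresponds to Lemma 4.3 of [15], and we reprove it in the appendix.

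The proof in [15] uses the function $\|\mathbf W\|^2+\|\boldsymbol\Psi\|_1$ over $T$ slots. It needs the estimate of its Lemma 4.5,
$$\mathbb E\big[\|\boldsymbol\Psi(t+T)\|_1-\|\boldsymbol\Psi(t)\|_1\,\big|\,Z(t)\big]\le-\theta_1\|\boldsymbol\Psi(t)\|_1+MT,$$
to hold in all states with the same $T$ and $\theta_1>0$. This can fail for heavy tails. Suppose $\mathbb P(\sigma>k)=(k+1)^{-3}$ for integers $k\ge0$, and the system holds one task, which has been served for $\psi$ slots. The task finishes within $T$ more slots with probability
$$p=1-\Big(\frac{\psi+1}{\psi+T+1}\Big)^3\le\frac{3T}{\psi+1}.$$
The left side of the estimate is then at least $-p\psi\ge-3T$, while the right side tends to $-\infty$ as $\psi\to\infty$. Residual times avoid this difficulty, and Theorem 4.1 confirms the statement of [15] for such distributions. The later analysis of Yekkehkhany and Nagi [16], which also learns the service rates, assumes service times of bounded support.

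**2. General service times.** Foss and Chernova [7] study the stability of state-dependent routing through fluid limits. Bramson [1] proves stability of subcritical join-the-shortest-queue networks under all non-idling disciplines.

Correcting a queue length or workload by residual times, so that its jumps have mean zero, is a known device. See Braverman and Scully [3], and the related test functions of Braverman, Dai, and Miyazawa [2] and of Guang, Chen, and Dai [9]. Dieker and Shin [5] use quadratic Lyapunov functions of workloads and remaining service times for processing networks. Bounding the drift of a norm through the drift of its square is also standard; see Eryilmaz and Srikant [6].

The contribution here is to combine these devices in the vector $(\mathbf X,c\mathbf R)$. Its inward drift, Lemma 4.3, reduces the theorem to a one-slot calculation with first moments only.

## 6 Conclusion and Future Work

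In the discrete time model with finite-mean service times, throughput optimality of GB-PANDAS follows from Foster's criterion applied to one explicit norm. The norm depends only on the number of servers and the mean service times. It would be interesting to see whether it also removes the bounded-support assumption for the learning algorithm of [16]. Heavy-traffic optimality, which [15] leaves for future work, is not addressed here.

## A Appendix

### A.1 Proof of Lemma 4.2

By the routing rule, each type $\ell$ arrival contributes $\min_m s_{\ell,m}W_m$ to $\sum_mW_mB_m$. Taking expectations, and then using the decomposition and (1),
$$\sum_mW_mb_m=\sum_\ell\lambda_\ell\min_m s_{\ell,m}W_m\le\sum_{\ell,m}\lambda_{\ell,m}s_{\ell,m}W_m\le(1-\epsilon)\sum_mW_m.\qquad∎$$

### A.2 Proof of Lemma 4.3

Since $\sigma_m^n\ge1$ and $1\le s_n\le s$, every row of the table in Section 4 satisfies
$$|\Delta X_m|\le B_m+s\sum_n\sigma_m^n,\qquad|\Delta R_m|\le\sum_n\sigma_m^n.$$
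Also $\sum_mB_m\le s\sum_\ell A_\ell$ and $s\le c$. Summing over $m$ gives $\|\Delta\mathbf Y\|\le\|\Delta\mathbf Y\|_1\le D$.

The event that server $m$ starts an $n$-local task is independent of $\sigma_m^n$, and $\sigma_m^n-s_n$ has mean zero. Idling requires $X_m=0$, and a server with $R_m\geq1$ continues its task. The table therefore gives
$$\mathbb E_z[X_m\Delta X_m]=X_m(b_m-1),\qquad R_m\Delta R_m=-R_m.\tag{3}$$

Put $u_m=b_m-(1-\epsilon)$. Summing (1) over $m$ and using $s_{\ell,m}\ge1$ gives $\sum_\ell\lambda_\ell\le M$. Hence $0\le b_m\le sM$, and so $|u_m|\le sM$. Now
$$
\begin{aligned}
\mathbb E_z\langle\mathbf Y,\Delta\mathbf Y\rangle
&\overset{(a)}{=}-\epsilon\sum_mX_m+\sum_mW_mu_m+\sum_m(X_m-W_m)u_m-c^2\sum_mR_m\\
&\overset{(b)}{\le}-\epsilon\sum_mX_m-(c^2-Ms^2)\sum_mR_m\\
&\overset{(c)}{\le}-\epsilon\|\mathbf Y\|_1.
\end{aligned}
$$
Step $(a)$ is (3) with $b_m-1=u_m-\epsilon$. In step $(b)$, the second sum is nonpositive by Lemma 4.2, and the third is at most $Ms^2\sum_mR_m$ by (2). Step $(c)$ holds because $c^2-Ms^2=c^2-c+1\ge c\ge\epsilon c$. ∎

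### A.3 Proof of Lemma 4.4

The triangle and Cauchy–Schwarz inequalities give
$$\|y+d\|-\|y\|\le\|d\|\le\frac{\langle y,d\rangle}{\|y\|}+2\|d\|.$$
For the other bound, divide
$$2\|y\|\,\|y+d\|\le\|y\|^2+\|y+d\|^2=2\|y\|^2+2\langle y,d\rangle+\|d\|^2$$
by $2\|y\|$. ∎
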